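# Ranking with Bounded Feedback by Playing Random Opponents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler proof of the separation between thumb ratings and pairwise comparisons due to Das Sarma, Das Sarma, Gollapudi and Panigrahy. Items have independent random scores. The goal is that, for each $r$, the item of rank $r$ receive an estimate in $r(1\pm\epsilon)$ with probability at least $1-\delta$. For normal scores and Gaussian comparison noise of any fixed positive variance, we show that one rule achieves this with a bounded number of comparisons per item: let each item play random opponents until it has lost a fixed number of times, and rank the items by how long they last. The proof uses no reference items and no score estimates. We also prove the impossibility theorem for thumbs under its general integral condition, for every nondecreasing rating function, $\epsilon<1$ and $\delta<1/2$.

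**Categories and Subject Descriptors:** H.3.3 Information Search and Retrieval [Ranking]

**General Terms:** Algorithms, Theory

**Keywords:** Ranking mechanisms, pairwise comparisons, thumb ratings, inverse sampling

## 1. INTRODUCTION

A forum can ask its readers to rate one item with a thumb, or to say which of two items is better. Das Sarma et al. [2] asked whether either kind of review can approximate ranks within a factor $1\pm\epsilon$ using a bounded number of reviews per item. Their main result has two halves. Thumbs cannot do so when a certain integral diverges [2, Theorem 5.1]. Comparisons can, when scores and noise are normal [2, Theorem 5.3].

Their argument for comparisons moves each item up a ladder of reference items with geometrically decreasing percentile ranks. It takes these references as given, and it prices each rung by a central limit approximation. To complete that argument one must also find the references and control the errors made along the ladder.

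We show that the ladder is unnecessary. Suppose scores are standard normal, and score $x$ beats score $y$ with probability $\Phi(\alpha(x-y))$. Against a *random* opponent, score $x$ wins with probability

$$\Phi(\beta x),\qquad \beta=\frac{\alpha}{\sqrt{1+\alpha^2}}<1 .$$

Such a comparison therefore behaves like a thumb rating whose slope is below 1, whatever $\alpha$ is. Slopes below 1 are exactly those for which a random item loses after a finite expected number of reviews. We can thus afford to let every item play until it has lost many times, and the time this takes reveals its rank.

### Contributions and Outline

1. We prove the comparison theorem for normal scores and every fixed $\alpha>0$ (Theorem 4.3). The algorithm outputs a permutation and obeys a fixed linear budget. Its guarantee holds for each rank, including the first.
2. We prove the thumb theorem, with its general integral condition, by exchanging the scores of two items (Theorem 4.1).

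Sections 2 and 3 fix the goal and the model. Section 4 presents the mechanism and the results, and Section 5 contains the proofs. Related work is discussed in Section 6, and Section 7 concludes.

## 2. DESIRABLE PROPERTIES

We use two criteria from [2, Section 3]. Rank 1 belongs to the highest score.

1. **Ranking Accuracy:** Let $\hat r$ be the estimate given to the item of true rank $r$. An algorithm is *$(\epsilon,\delta)$-accurate* if
$$\Pr[\,|\hat r-r|>\epsilon r\,]\le\delta\qquad\text{for every } r=1,\dots,n.$$
The probability is over the scores, the reviews and the algorithm's coins. For $r<1/\epsilon$, a permutation must place the item exactly.

2. **Review Feedback Bandwidth:** The bandwidth $\mu_f$ is the expected number of reviews divided by $n$. It should stay bounded as $n\to\infty$.

As in [2], accuracy concerns one item at a time. Proposition 4.5 shows that the comparison theorem would be false if all $n$ estimates had to be right at once.

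## 3. PRELIMINARIES

### 3.1 Probability Models

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

**Score Distribution:** The scores $X_1,\dots,X_n$ are independent, with density $g$ and distribution function $g_c$. The *percentiles* $U_i=1-g_c(X_i)$ are independent and uniform on $(0,1)$. The item of rank $r$ has the $r$th smallest percentile $U_{(r)}$, whose law is $\mathrm{Beta}(r,n-r+1)$.

**Rating Items:** Given the scores, reviews are independent. Score $x$ gets a thumbs-up with probability $f(x)$, and beats score $y$ with probability $f(x-y)$. Here $f$ is nondecreasing. Algorithms may be adaptive and randomized, and may know $f$ and $g$.

The "erf" model of [2] is $f(x)=\Phi(\alpha x)$, in the scaling used in the proof of its Theorem 5.1. Reading $\mathrm{erf}(\sqrt2\alpha x)$ there as $(1+\mathrm{erf}(\sqrt2\alpha x))/2$ only doubles the slope, and our theorems cover that reading too. For comparisons, any normal $g$ can be made standard by rescaling $\alpha$.

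### 3.2 Standard Facts

**Chernoff bound:** Let $A$ be the average of $k$ independent $[0,1]$-valued variables of mean $\lambda$. For $0<\gamma\le1$,
$$\Pr[\,|A-\lambda|>\gamma\lambda\,]\le2e^{-\gamma^2k\lambda/3}.$$

**Poisson clocks:** Mark each point of a rate-1 Poisson process independently with probability $p>0$. The $T$th marked point occurs at time $\Gamma/p$, where $\Gamma$ has the $\mathrm{Gamma}(T,1)$ law. For integers $0<K<T$,
$$E[\Gamma^K]\,E[\Gamma^{-K}]=\frac{T(T+1)\cdots(T+K-1)}{(T-1)(T-2)\cdots(T-K)}\le\Big(\frac{T+K}{T-K}\Big)^K. \tag{1}$$

## 4. SCHEDULING ITEMS FOR REVIEW

### 4.1 Thumb-based algorithm

Let $d(s)=1-f(g_c^{-1}(1-s))$ be the thumbs-down probability at percentile $s$. It is nondecreasing in $s$.

**THEOREM 4.1.** *Let $g$ be any density, $f$ nondecreasing, $0<\epsilon<1$ and $0<\delta<1/2$. If*
$$\int_0^1\frac{ds}{d(s)}=\int_0^1\frac{ds}{1-f(g_c^{-1}(s))}=\infty,$$
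*then every $(\epsilon,\delta)$-accurate thumb-based algorithm has $\mu_f\to\infty$ as $n\to\infty$. The integral diverges when $g=\phi$ and $f(x)=\Phi(\alpha x)$ with $\alpha\ge1$.* □

### 4.2 Comparing with a random item

The next lemma contains everything we need about the normal distribution.

**LEMMA 4.2.** *Let $0<\beta<1$ and $\lambda(x)=\bar\Phi(\beta x)$, and let $Y$ be standard normal.*

*(a) If $\beta=\alpha/\sqrt{1+\alpha^2}$, then $E[\Phi(\alpha(Y-x))]=\lambda(x)$.*

*(b) $J:=E[1/\lambda(Y)]$ is finite.*

*(c) If $x>y$, then $\lambda(x)/\lambda(y)\le(\bar\Phi(x)/\bar\Phi(y))^{\beta^2}$.* □

Part (a) identifies $\lambda$ as the probability of losing to a random opponent. Part (b) will bound the cost. Part (c) says that a multiplicative gap between percentiles forces a multiplicative gap between losing probabilities.

### 4.3 Comparison-based ranking algorithm

#### 4.3.1 Reviewing Mechanism

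The mechanism has one integer parameter $T$.

1. Give each item an independent rate-1 Poisson clock.
2. When an item's clock rings, compare it with an opponent drawn uniformly from all $n-1$ other items. The result counts only for the item whose clock rang.
3. Stop an item's clock at its $T$th loss. The item remains available as an opponent.
4. Rank the items by stopping time, latest first.

The clocks are internal randomness and use no feedback.

#### 4.3.2 Theoretical Guarantee

**THEOREM 4.3.** *Let $g=\phi$ and $f(x)=\Phi(\alpha x)$ with $\alpha>0$, and let $\epsilon,\delta\in(0,1)$. There is a constant $C=C(\alpha,\epsilon,\delta)$ such that, for every $n$, some $(\epsilon,\delta)$-accurate algorithm outputs a permutation after at most $Cn$ comparisons. For all large $n$ it is the mechanism above, with $T=T(\alpha,\epsilon,\delta)$, cut off at $Cn$ comparisons.* □

The same proof locates the threshold for thumbs.

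**COROLLARY 4.4.** *Let $g=\phi$, $f(x)=\Phi(\alpha x)$ with $\alpha>0$, $0<\epsilon<1$ and $0<\delta<1/2$. Thumbs achieve $(\epsilon,\delta)$-accuracy with bounded bandwidth if and only if $\alpha<1$.* □

The last statement only justifies the definition of accuracy. No other result depends on it.

**PROPOSITION 4.5.** *In the model of Theorem 4.3, fix $\alpha>0$ and $0<\epsilon<1$. For any comparison-based algorithm with bounded bandwidth, the probability that $|\hat r-r|\le\epsilon r$ holds for all $r$ simultaneously tends to 0.* □

## 5. PROOFS

**Proof of Theorem 4.1:** Put $\theta=(1-2\delta)/4$, fix an integer $\kappa>(1+\epsilon)/(1-\epsilon)$, and let $h=\kappa/(\theta n)$. Let $N_r$ be the number of ratings received by the item of rank $r$. We claim that
$$E[N_a+N_{\kappa a}]\ge\theta^2/d(ah)\qquad\text{for every integer } a\ge1 \text{ with } ah<1. \tag{2}$$

Give each item a tape of independent uniform numbers. Its $k$th rating is a thumbs-down when the $k$th number is below $d(U)$, where $U$ is its percentile. Let $i$ and $j$ be the items of ranks $a$ and $\kappa a$. Run the algorithm twice with the same tapes and coins, exchanging the scores of $i$ and $j$ in the second run. Both runs have the same law.

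Fix $t\ge0$ with $t\,d(ah)\le\theta$. With probability at least $1-\theta-2\theta-2\delta=\theta$, all of the following hold:

- $U_{(\kappa a)}\le ah$. This fails with probability at most $\theta$, by Markov's inequality and $E[U_{(\kappa a)}]=\kappa a/(n+1)$.
- The first $\lfloor t\rfloor$ numbers on the tapes of $i$ and $j$ are all at least $d(ah)$. This fails with probability at most $2\theta$.
- The estimate of $i$ is accurate in both runs. This fails with probability at most $2\delta$.

In that case $N_a+N_{\kappa a}>t$ in the first run. Otherwise $i$ and $j$ would receive only thumbs-up under either assignment, and the two runs would coincide. Item $i$ would then have a single estimate that is at most $(1+\epsilon)a$ and at least $(1-\epsilon)\kappa a$, which is impossible. Hence $E[N_a+N_{\kappa a}]\ge\theta t$, and taking the supremum over $t$ gives (2).

Now sum (2) over $a$. Each rank occurs at most twice and $1/d$ is nonincreasing, so for $h<1$,
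$$\mu_f\ \ge\ \frac{\theta^2}{2n}\sum_{a:\,ah<1}\frac1{d(ah)}\ \ge\ \frac{\theta^3}{2\kappa}\int_h^1\frac{ds}{d(s)} .$$
As $n\to\infty$ we have $h\to0$, so the right side tends to infinity.

In the normal case with $\alpha\ge1$, write $s=\bar\Phi(x)$. For $s\le1/2$ we have $x\ge0$, so $d(s)=\bar\Phi(\alpha x)\le s$ and the integral diverges. □

**Proof of Lemma 4.2:** (a) Let $Z$ be a standard normal independent of $Y$. The expectation equals $\Pr[\alpha Y-Z>\alpha x]$, and $\alpha Y-Z$ is centered normal with variance $1+\alpha^2$.

(b) Integrating $\phi$ over $[z,z+1]$ gives $\bar\Phi(z)\ge\phi(|z|+1)$. Since $\beta<1$,
$$J\le\int_{-\infty}^{\infty} e^{((\beta|x|+1)^2-x^2)/2}\,dx<\infty.$$

(c) Let $R(x)=\bar\Phi(x)/\phi(x)=\int_0^\infty e^{-xt-t^2/2}\,dt$. A change of variable gives
$$\beta R(\beta x)=\int_0^\infty e^{-xt-t^2/(2\beta^2)}\,dt\le R(x).$$
Thus $-(\log\lambda)'(x)=\beta/R(\beta x)\ge\beta^2/R(x)=-\beta^2(\log\bar\Phi)'(x)$. Integrate this from $y$ to $x$. □

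**Proof of Theorem 4.3:** Let $\beta=\alpha/\sqrt{1+\alpha^2}$. Choose an integer $K$ with $m:=\beta^2K\ge1+18/(\epsilon\delta)$, and set $T=5K^2$ and $\gamma=K/T$. We analyze the mechanism without the cutoff, and count exceeding the budget as a failure.

Given the scores, item $i$ loses each of its own games with probability
$$p_i=\frac1{n-1}\sum_{j\ne i}\Phi(\alpha(X_j-X_i)).$$
It plays $T/p_i$ games in expectation and stops at time $\Gamma_i/p_i$, where the $\Gamma_i$ are independent $\mathrm{Gamma}(T,1)$ variables. We bound three failure probabilities by $\delta/3$ each.

*The opponents are representative.* Let $G$ be the event that $|p_i/\lambda(X_i)-1|\le\gamma$ for all $i$. Given $X_i$, Lemma 4.2(a) shows that $p_i$ is an average of $n-1$ independent $[0,1]$-valued variables of mean $\lambda(X_i)$. By the Chernoff and union bounds,
$$\Pr[\text{not }G]\le E\big[\,2n\,e^{-\gamma^2(n-1)\lambda(X_1)/3}\,\big].$$
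The integrand tends to 0 pointwise. Since $e^{-z}\le1/z$, for $n\ge2$ it is at most $12/(\gamma^2\lambda(X_1))$, which is integrable by Lemma 4.2(b). By dominated convergence, $\Pr[\text{not }G]\le\delta/3$ for all $n\ge n_0(\alpha,\epsilon,\delta)$.

*The cost is linear.* On $G$ we have $p_i\ge\lambda(X_i)/2$, so $E[\mathbf 1_G\cdot\text{number of comparisons}]\le2TJn$. Take $C\ge6TJ/\delta$. By Markov's inequality, the probability that $G$ holds and the budget is exceeded is at most $\delta/3$.

*Few items are inverted.* Fix scores in $G$, and index the items by rank. Put $\rho=(1+\gamma)/(1-\gamma)=(T+K)/(T-K)$. For $a<b$, Lemma 4.2(c) gives $p_a/p_b\le\rho\,(U_{(a)}/U_{(b)})^{\beta^2}$. Markov's inequality for the $K$th power of the ratio of stopping times, together with (1), yields
$$\Pr[b\text{ outlasts }a\mid\text{scores}]\le\Big(\frac{p_a}{p_b}\Big)^K E\Big[\Big(\frac{\Gamma_b}{\Gamma_a}\Big)^K\Big]\le\rho^{2K}\Big(\frac{U_{(a)}}{U_{(b)}}\Big)^m\le3\Big(\frac{U_{(a)}}{U_{(b)}}\Big)^m. \tag{3}$$
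The last step uses $\rho^{2K}\le e^{4K^2/(T-K)}\le e$.

We now average the right side of (3) over all scores. Given $U_{(r)}=u$, the $r-1$ better percentiles are, in random order, independent and uniform on $(0,u)$. The $n-r$ worse ones are likewise uniform on $(u,1)$. Therefore
$$E\sum_{a<r}\Big(\frac{U_{(a)}}{U_{(r)}}\Big)^m=\frac{r-1}{m+1},\qquad
E\sum_{b>r}\Big(\frac{U_{(r)}}{U_{(b)}}\Big)^m\le\frac{n-r}{m-1}\,E\Big[\frac{U_{(r)}}{1-U_{(r)}}\Big]=\frac r{m-1}.$$
The second bound uses $\int_u^1(u/v)^m\,dv\le u/(m-1)$ and the Beta law of $U_{(r)}$. For $r=n$ that sum is empty.

The error $|\hat r-r|$ is at most the number of items placed on the wrong side of the item of rank $r$. Hence
$$E[\mathbf 1_G\,|\hat r-r|]\le\frac{6r}{m-1}\le\frac{\epsilon\delta r}{3}.$$
By Markov's inequality, the probability that $G$ holds and $|\hat r-r|>\epsilon r$ is at most $\delta/3$. This proves the theorem for $n\ge n_0$.

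For each of the finitely many $n<n_0$, compare every pair $M$ times and rank by the number of majorities won. The scores are almost surely distinct, so this ranking is exact with probability tending to 1 as $M\to\infty$. Fix $M$ large enough and enlarge $C$ accordingly. □

**Proof of Corollary 4.4:** Theorem 4.1 covers $\alpha\ge1$. For $\alpha<1$, run the mechanism with ratings in place of comparisons, counting a thumbs-down as a loss. With $\beta=\alpha$ we have $p_i=\lambda(X_i)$ exactly. So $G$ always holds, and the cost and inversion bounds apply unchanged. □

**Proof of Proposition 4.5:** Take $\kappa$ as in the proof of Theorem 4.1. Let $Q$ be the set of rank pairs $(a,\kappa a)$ with $n/(4\kappa)<a\le n/(2\kappa)$. These pairs are disjoint, and $|Q|\sim n/(4\kappa)$. With probability $1-o(1)$, their scores all lie in an interval of some fixed length $D$. Condition on a sorted score vector with this property.

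Let $\pi$ be a uniform assignment of these scores to the items, and let $q$ be independent and uniform in $Q$. Run the algorithm on the assignment $\pi_q$ obtained by exchanging the two ranks in $q$. This assignment is uniform and independent of $q$. Let $S$ be the transcript, including the coins.

If all estimates are accurate, then $\pi$ and $S$ determine $q$, because exactly the two exchanged items have estimates inconsistent with $\pi$. By Fano's inequality,
$$\Pr[\text{all accurate}]\cdot\log|Q|-\log2\ \le\ I(q;S\mid\pi)\ \le\ E\big[\mathrm{KL}(P_{\pi_q}\|P_\pi)\big],$$
where $P_\pi$ is the law of $S$ under the assignment $\pi$.

A comparison reports the sign of a unit-variance normal variable with mean $\alpha(x-y)$. The exchange moves this mean by at most $2\alpha D$, and only when an exchanged item takes part. By the chain rule and data processing, the divergence is at most $2\alpha^2D^2$ times the expected number of such comparisons. Since $q$ is independent of the run, this number averages at most $2/|Q|$ times the expected total.

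Averaging over the sorted scores gives
$$\Pr[\text{all accurate}]\le o(1)+\frac{\log2+4\alpha^2D^2\mu_f\,n/|Q|}{\log|Q|}\longrightarrow0 .\qquad □$$

## 6. RELATED WORK

The closest work is that of Das Sarma et al. [2], which supplies the model and both main statements. We know of no other proof of their comparison theorem. The principle that an item must be reviewed until it loses is also theirs. Our proof of Theorem 4.1 makes it precise by a standard two-point coupling. We do not use their Theorem 5.2 on comparing items of similar score.

Comparing an item with a uniformly random opponent is known in dueling bandits as the Borda reduction; see Jamieson et al. [7]. Heckel et al. [5] use it for approximate ranking. They measure error by Hamming distance from the top $k$ set, and their bounds carry logarithmic factors in $n$. Falahatgar et al. [3] rank under noisy comparisons by searching among sorted anchor items, which is closer to the ladder of [2]. Villemaud et al. [8] show that ratings cost more than comparisons in a different model, with unknown user thresholds.

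Sampling until a fixed number of events has occurred goes back to Haldane [4]. Dagum et al. [1] analyzed it as a way to obtain small relative error. The exponential waiting times, which make the relative error a Gamma variable independent of the unknown probability, are taken from Huber [6]. Lemma 4.2(a) is a classical identity, parts (b) and (c) are routine estimates for the normal tail, and Proposition 4.5 is a routine use of Fano's method.

The contribution of this paper is the observation that a random opponent always brings the slope below the threshold for thumbs, together with the resulting proof of Theorem 4.3.

## 7. CONCLUSIONS

Both halves of the separation turn on the expected number of reviews until a random item first loses. With normal scores this number is infinite for thumbs of slope at least 1. For comparisons with a fresh normal opponent it is finite at every slope. Matching items of similar score is therefore not needed for bounded bandwidth.

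We have not optimized the constant. For fixed $\alpha$ and large $n$, the proof gives $O(\epsilon^{-2}\delta^{-3})$ comparisons per item, and the bound grows without limit as $\alpha\to\infty$. The calculation in [2] ends with the count $O(1/\log(1+\epsilon))$, after absorbing the dependence on $\epsilon$ of the repetitions at each rung. The theorem stated there, like ours, asserts only boundedness for fixed parameters. Both theorems concern a static collection, and it would be interesting to analyze the mechanism when items arrive over time.
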